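\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}

\title{Indirect Covering with $r$ Facilities on a Tree: An
  $O(r^2n\log n)$ Algorithm and a Lower Bound for Pure Dynamic
  Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the placement of $r$ facilities, each a node or a subtree,
  on an edge weighted tree with $n$ nodes.  We pay for building the
  facilities, and we pay a penalty for every customer who has no
  facility within an individual radius.  A single facility can be
  placed optimally in time $O(n\log n)$ (Spoerhase, 2010).  For two or
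  more facilities the best bound we are aware of is $O(rn^2)$, for
  facilities that are nodes (Tamir, 1996).  We solve the general
  problem in time $O(r^2n\log(2n/r))$.  This is never worse than
  $O(rn^2)$, and for every fixed $r$ it is $O(n\log n)$, which is
  optimal on a real-number RAM.  The same bound follows for multiple
  maximum coverage location and for the $(r,X)$-medianoid on trees.
  We also prove that pure dynamic programming cannot avoid the factor
  $r^2$.  For $9\le r\le\gamma n$, where $\gamma>0$ is a constant,
  there are trees on which every $(\min,+)$-circuit that computes the
  optimum from the penalties has $\Omega(r^2n)$ gates.  In this model
  and range our algorithm is optimal up to a factor $O(\log(2n/r))$,
  and cubic size is necessary when $r$ is proportional to $n$.
\end{abstract}

\section{Problem Definitions and Related Work}

Let $T=(V,E)$ be a tree with $n$ nodes and non-negative edge lengths,
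and let $d$ be the resulting distance.  Every node $u$ is a customer
with a \emph{radius} $\rho(u)\ge0$ and a \emph{penalty} $\pi(u)\ge0$.
A node $y$ \emph{covers} $u$ if $d(u,y)\le\rho(u)$.  Every node $v$
and every edge $e$ also has a \emph{setup cost}
$c(v),c(e)\in[0,\infty]$.

A \emph{subforest} is any subgraph $Y$ of $T$.  We regard its
connected components as facilities.  Let $c(Y)$ be the total setup
cost of the nodes and edges of $Y$, and let $p(Y)$ be the total
penalty of the customers that no node of $Y$ covers.  Given an integer
$1\le r\le n$, the \emph{indirect covering subforest problem} is to
minimize $c(Y)+p(Y)$ over all non-empty subforests with at most $r$
components.

Two classical problems arise when nodes have no setup cost.  If $r=1$
and every edge costs its length, we get the \emph{indirect covering
  subtree problem} \cite{KLTW}.  If every edge has infinite cost, the
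facilities are single nodes and we get \emph{multiple maximum coverage
  location} \cite{MZH}.

Running times refer to a unit-cost real-number RAM, and logarithms are
binary.

\subsection{Related Work and Previous Results}

The case of one facility is settled.  Kim et al.\ \cite{KLTW} solved
indirect covering subtree in time $O(n\log^2n)$, and Spoerhase and
Wirth \cite{SW} saved a factor $\log\log n$ for a single node.
Spoerhase \cite{Spo} then reached $O(n\log n)$ for both problems and
proved a matching lower bound.  These algorithms start by evaluating
the penalty of each of the $n$ nodes as a location.  With two
facilities there are already $\binom n2$ placements to evaluate.

Multiple maximum coverage location on trees was shown to be polynomial
by Megiddo, Zemel and Hakimi \cite{MZH}.  Tamir's dynamic program
\cite{Tam} solves it in time $O(rn^2)$, and we know of no subquadratic
algorithm even for $r=2$.  Faster algorithms exist on paths \cite{HT}.
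Tamir and Lowe \cite{TL} gave a polynomial algorithm for a general
model with several subtree facilities.

Near-linear bounds are known for some neighboring problems on trees.
Shah and Farach-Colton \cite{SF} obtained them for facility location
without a bound on the number of facilities, and Gawrychowski et al.\
\cite{GKMW} for weighted dispersion.  Both keep the functions of a
dynamic program in search trees.  For the median objective and fixed
$r$, Benkoczi and Bhattacharya \cite{BB} achieve $O(n\log^{r+2}n)$.

\subsection{Contribution and Outline of this Paper}

We ask whether the bound $O(n\log n)$ of \cite{Spo} is peculiar to a
single facility, and what further facilities cost.

Our first result is an algorithm for indirect covering subforest with
running time $O(r^2n\log(2n/r))$.  So any fixed number of facilities
is asymptotically no harder than one.  The bound is always $O(rn^2)$
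and improves on it whenever $r=o(n)$.

One would like to reduce $r^2$ to $r$, as is possible in many dynamic
programs on trees, including Tamir's.  Our second result rules this
out for \emph{pure} dynamic programs, which combine values by minimum
and addition in a pattern that does not depend on the penalties.  They
need $\Omega(r^2n)$ operations for $9\le r\le\gamma n$.  This holds
for node facilities and uniform radii, and even if any integer
combination of the penalties is available at unit cost.  Tamir's
algorithm and ours are both pure.  In particular, their cubic running
time for $r=\lfloor\gamma n\rfloor$ is optimal in this model.  The
bound is unconditional, but it does not apply to arbitrary RAM
algorithms.

The recurrences in Section~\ref{sec:rec} combine those of Tamir
\cite{Tam} and Kim et al.\ \cite{KLTW}.  We write them so that a small
subtree acts on a large one by a few affine maps over
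$(\min,+)$-convolution.  Such maps can be composed and postponed.
Section~\ref{sec:alg} exploits this by the search tree approach of
\cite{SF}, together with heavy paths \cite{ST} and unbalanced merging
\cite{BT}.  Section~\ref{sec:lower} contains the lower bounds.  There
we use the rectangle method for monotone circuits \cite{JS,Juk}; the
main work lies in constructing a tree on which all relevant rectangles
are small.  Section~\ref{sec:impl} treats related problems.

\section{Extending the Recurrences of Tamir and Kim et al.}\label{sec:rec}

Root $T$ at an arbitrary node.  Let $\delta(u)$ be the distance of $u$
from the root and put
\[
  \kappa(u):=\rho(u)-\delta(u).
\]
We order the nodes by increasing $\delta$ and break ties by preorder.
The \emph{first} node of a subforest refers to this order.

We assemble $T$ from \emph{pieces}.  Every single node $v$ is a piece
with root $v$.  The subtrees hanging from the children of $v$ are
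attached to it one at a time.  Each such \emph{join} takes the current
piece $S_1$ with root $v$ and the complete subtree $S_2$ of a child
$w$, and connects them by the edge $e=(v,w)$ to form a piece $S$ with
root $v$.  The root of a piece is its first node.  For $u,y\in S$ we
have
\begin{equation}\label{eq:dist}
  d(u,y)\le\delta(u)+\delta(y)-2\delta(v),
\end{equation}
with equality if $u$ and $y$ lie in different operands of the join.
In that case
\begin{equation}\label{eq:cover}
  y\text{ covers }u\iff\kappa(u)\ge\delta(y)-2\delta(v).
\end{equation}

The effect of outside facilities on a piece is therefore described by
one threshold.  For a possibly empty subforest $Y$ of $S$ and
$\xi\in\RR\cup\{\infty\}$ let
\begin{align*}
  U_S(Y,\xi)&:=\{\,u\in S\mid\kappa(u)<\xi\text{ and no node of $Y$
    covers }u\,\},\\
  \cost_S(Y,\xi)&:=c(Y)+\pi(U_S(Y,\xi)).
\end{align*}
We omit $\xi$ if it is $\infty$.

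To count components we use vectors $P=(P[0],\dots,P[r])$ over
$\RR\cup\{\infty\}$ with the operations
\[
  (P\oplus Q)[q]:=\min\{P[q],Q[q]\},\qquad
  (P\otimes Q)[q]:=\min_{i+j=q}\,(P[i]+Q[j]).
\]
They form a commutative semiring in which $P\oplus P=P$.  We write
$\langle a\rangle:=(a,\infty,\dots,\infty)$ and
$P^+:=(\infty,P[0],\dots,P[r-1])$.  A vector has \emph{degree at most
  $s$} if all its entries with index larger than $s$ are $\infty$.

With a piece $S$ we associate vectors $C_S$, $G_S(z)$ for $z\in S$,
$A_S$, and $F_S(\xi)$ for $\xi\in\RR$.  They account, in this order,
for solutions containing the root, solutions with first node $z$, all
non-empty solutions, and all solutions under the threshold $\xi$.  The
vector $C_S$ does not count the component of the root.

For $S=\{v\}$ we set $C_S:=\langle c(v)\rangle$ and
$A_S:=G_S(v):=C_S^+$.  Further, $F_S(\xi):=A_S\oplus\langle0\rangle$
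if $\xi\le\kappa(v)$, and $F_S(\xi):=A_S\oplus\langle\pi(v)\rangle$
otherwise.  For a join we set
\begin{align}
  C_S&:=C_{S_1}\otimes\Bigl(F_{S_2}(-\delta(v))\oplus
       \bigl(\langle c(e)\rangle\otimes C_{S_2}\bigr)\Bigr),\label{eq:C}\\
  G_S(z)&:=G_{S_i}(z)\otimes F_{S_{3-i}}(\delta(z)-2\delta(v))
       \qquad\text{for }z\in S_i,\ z\ne v,\label{eq:G}\\
  G_S(v)&:=\bigl(G_{S_1}(v)\otimes F_{S_2}(-\delta(v))\bigr)\oplus C_S^+,
       \label{eq:Gv}\\
  A_S&:=\textstyle\bigoplus_{z\in S}G_S(z),\label{eq:A}\\
  F_S(\xi)&:=\bigl(F_{S_1}(\xi)\otimes F_{S_2}(\xi)\bigr)\oplus A_S.
       \label{eq:F}
\end{align}
If we expand these formulas, each entry becomes a minimum of formal
sums of setup costs and penalties.  We call these sums the
\emph{terms} of the entry.

\begin{lemma}\label{lem:sound}
  Every term has the form $c(Y)+\pi(U)$ with a subforest $Y$ and a
  node set $U$ of $S$.  Moreover:
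  \begin{enumerate}
  \item[(a)] in $C_S[q]$, the subforest $Y$ has $q+1$ components and
    contains the root, and $U\supseteq U_S(Y)$;
  \item[(b)] in $G_S(z)[q]$, it has $q$ components and contains $z$,
    and $U\supseteq U_S(Y)$;
  \item[(c)] in $F_S(\xi)[q]$, it has $q$ components, and
    $U\supseteq U_S(Y,\xi)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The claims hold for single nodes, and we proceed by induction.  Each
  product in \eqref{eq:C}--\eqref{eq:F} unites a subforest of $S_1$
  with a subforest of $S_2$.  The numbers of components add up, except
  that the edge $e$ in \eqref{eq:C} merges the components of $v$ and
  $w$.  A customer not covered by the union is not covered within its
  own operand.  If the union contains $z\in S_i$, then by
  \eqref{eq:cover} every uncovered $u\in S_{3-i}$ also satisfies
  $\kappa(u)<\delta(z)-2\delta(v)$.  This is the threshold used in
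  \eqref{eq:G} and, with $z=v$, in \eqref{eq:C} and \eqref{eq:Gv}.
  Hence each product contains all required penalties.  Finally, the
  terms of $C_S^+$ satisfy (b) for $z=v$, and the terms of $A_S$
  satisfy (c).
\end{proof}

In particular, all vectors associated with $S$ have degree at most
$|S|$.

\begin{lemma}\label{lem:complete}
  Let $S$ be a piece with root $v$, and let $Y$ be a subforest of $S$
  with $q\le r$ components.
  \begin{enumerate}
  \item[(a)] If $v\in Y$ then $C_S[q-1]\le\cost_S(Y)$.
  \item[(b)] If $z$ is the first node of $Y$ then
    $G_S(z)[q]\le\cost_S(Y)$.
  \item[(c)] If $\xi\ge-\delta(v)$ then $F_S(\xi)[q]\le\cost_S(Y,\xi)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Single nodes are immediate.  Consider a join and let $Y_i$ be the
  part of $Y$ in $S_i$.  All thresholds below are at least
  $-\delta(v)\ge-\delta(w)$, so the induction hypothesis applies to
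  them in both operands.

  (a) A customer of $S_1$ covered by $Y_2$ is also covered by $v$.  If
  $e\in Y$, then likewise a customer of $S_2$ covered by $Y_1$ is
  covered by $w\in Y_2$.  Hence
  $\cost_S(Y)=\cost_{S_1}(Y_1)+c(e)+\cost_{S_2}(Y_2)$.  If
  $e\notin Y$, we use that $Y_1$ covers a customer of $S_2$ exactly if
  $v$ does.  By \eqref{eq:cover},
  $\cost_S(Y)=\cost_{S_1}(Y_1)+\cost_{S_2}(Y_2,-\delta(v))$.  These
  are the two alternatives in \eqref{eq:C}.

  (b) For $z=v$ use (a) and \eqref{eq:Gv}.  Otherwise $v\notin Y$, and
  so $e\notin Y$.  Let $z\in S_i$.  For $u\in S_i$ and $y\in Y_{3-i}$,
  formula \eqref{eq:dist} and $\delta(z)\le\delta(y)$ give
  $d(u,z)\le d(u,y)$.  For $u\in S_{3-i}$, the node $z$ is a closest
  node of $Y_i$.  Therefore
  \[
    \cost_S(Y)=\cost_{S_i}(Y_i)
       +\cost_{S_{3-i}}(Y_{3-i},\delta(z)-2\delta(v)),
  \]
  and \eqref{eq:G} yields the claim.

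  (c) Suppose that some $y\in Y$ has $\delta(y)-2\delta(v)\le\xi$.  By
  \eqref{eq:dist}, it covers all $u\in S$ with $\kappa(u)\ge\xi$.
  Thus $\cost_S(Y,\xi)=\cost_S(Y)$, which is at least $A_S[q]$ by (b).
  If there is no such $y$, then $v\notin Y$ and $e\notin Y$.  By
  \eqref{eq:cover}, no customer with $\kappa(u)<\xi$ is then covered
  from the other operand.  Hence
  $\cost_S(Y,\xi)=\cost_{S_1}(Y_1,\xi)+\cost_{S_2}(Y_2,\xi)$.  In both
  cases \eqref{eq:F} yields the claim.
\end{proof}

By the two lemmas, $A_T[q]$ is the minimum cost of a subforest with
exactly $q$ components, for every $1\le q\le r$.

\section{An \texorpdfstring{$O(r^2n\log(2n/r))$}{O(r2 n log(2n/r))}
  Algorithm}\label{sec:alg}

By induction, $F_S$ is a step function that can change only at the
values $\kappa(u)$ with $u\in S$.  Suppose that one operand of a join
has $s$ nodes.  Then \eqref{eq:G} and \eqref{eq:F} split the tables of
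the other operand into at most $s+1$ intervals, and all vectors in one
interval undergo the same map
\begin{equation}\label{eq:map}
  X\longmapsto(P\otimes X)\oplus Q.
\end{equation}
We first show how to carry out a sequence of such updates.

Consider an array of vectors.  A \emph{batch of weight $s$} partitions
the array into at most $s$ intervals and prescribes for each interval
a map \eqref{eq:map} in which $P$ has degree at most $s$.  To execute
the batch is to apply the maps to the cells and then report the
$\oplus$-sum of each interval.  With identity maps and one-cell
intervals, a batch can also read individual cells.

\begin{lemma}\label{lem:batch}
  Consider batches of weights $s_1,\dots,s_m$ with total weight
  $N\ge r$ on an array of at most $N$ cells.  Assume that the
  partitions are known in advance, while the maps may depend on
  earlier reports.  Then the batches can be executed in total time
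  \[
    O\Bigl(r^2\sum_{j=1}^m s_j\log\frac{4N}{\max\{s_j,r\}}\Bigr).
  \]
\end{lemma}
\begin{proof}
  The map given by $(P,Q)$ followed by the map given by $(P',Q')$ is
  the map given by $(P'\otimes P,\,(P'\otimes Q)\oplus Q')$.  Since
  $Q\oplus Q=Q$, each map commutes with non-empty $\oplus$-sums.  We
  can therefore use a balanced binary tree over the cells in which
  every node stores the sum of its cells and a map that is still to be
  passed to its children.  Building it takes time $O(rN)$.

  To execute a batch \emph{directly}, we descend from the root and
  pass the pending maps down.  We stop at each node whose cells lie in
  a single interval and apply the map of that interval there.  On the
  way back we update the sums and collect the reports.  For weight
  $s$, the descent continues below at most $\min\{2^h,s\}$ nodes of
  depth $h$.  The time is thus $O(r^2f(s))$, where
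  $f(s):=s\log(4N/s)$.  This does not use the degree bound.  Note that
  $f$ is increasing on $[1,N]$.

  Batches of weight at least $r$ are executed directly.  Each maximal
  run of lighter batches is cut greedily into \emph{groups} of total
  weight less than $2r$, of which all but the last have weight at
  least $r$.  The partitions in a group have a common refinement with
  fewer than $2r$ intervals, which we find by sorting.  We fetch the
  sums of these intervals by one direct execution.  While processing
  the group we maintain, for each of them, only its sum and the
  composition of the maps it has received.  A product with a vector of
  degree at most $s$ takes time $O(rs)$, so a batch of weight $s$
  takes time $O(r^2s)$.  At the end of the group, a second direct
  execution applies the composed maps to the array.

  The two direct executions of a group take time $O(r^2f(r))$.  If the
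  group has weight at least $r$, we charge this to its own batches.
  Otherwise we charge it to the next batch, which has weight at least
  $r$.  At most one group has no next batch.  Its cost is within the
  bound because $f(r)\le2N$ and the sum in the statement is at least
  $2N$.
\end{proof}

In each join, call the operand with more nodes \emph{heavy} and the
other one \emph{light}, breaking ties arbitrarily.  A \emph{top piece}
is $T$ itself or a light operand.  Following heavy operands downwards
from a top piece $S$ gives its \emph{chain} $H_0,H_1,\dots,H_m=S$.
Here $H_0$ is a single node, and $H_j$ is the join of the heavy
operand $H_{j-1}$ with a light operand $L_j$.  The sizes of the top
pieces containing a given node at least double from one to the next.

We sort $V$ once by $\delta$ and once by $\kappa$.  The sorted lists
of a top piece $S$ can be distributed to the light operands of its
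chain in time $O(|S|)$.  So all top pieces receive their sorted lists
in time $O(n\log n)$.

We process the top pieces bottom-up.  For each of them we produce
$C_S$, all $G_S(z)$ and all steps of $F_S$ explicitly.  The chain of
$S$ works on two arrays.  The \emph{$G$-array} has one cell for each
node of $S$, in the order of $\delta$.  The \emph{$F$-array} has one
cell for each of the at most $|S|+1$ intervals into which the values
$\kappa(u)$, $u\in S$, cut the real line; each cut point belongs to
the interval on its left.  After $j$ joins the arrays represent
$G_{H_j}$ and $F_{H_j}$, and the cells of nodes outside $H_j$ hold
$(\infty,\dots,\infty)$.

Consider the $j$-th join.  Write $H:=H_{j-1}$ and $L:=L_j$, and let
$v$ be the root of $H_j$.  We execute four batches.
\begin{enumerate}
\item Read $F_H(-\delta(v))$ and $F_H(\delta(z)-2\delta(v))$ for all
  $z\in L$ from the $F$-array.  Then compute $C_{H_j}$ by
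  \eqref{eq:C}.
\item Multiply each cell $z$ of the $G$-array by
  $F_L(\delta(z)-2\delta(v))$.
\item In the $G$-array, add $G_L(z)\otimes F_H(\delta(z)-2\delta(v))$
  to each cell $z\in L$ and add $C_{H_j}^+$ to cell $v$, both in the
  sense of $\oplus$.  The $\oplus$-sum of the reports is $A_{H_j}$.
\item Apply $X\mapsto(F_L(\xi)\otimes X)\oplus A_{H_j}$ to each cell
  of the $F$-array, where $\xi$ is any point of the cell.
\end{enumerate}
These steps implement \eqref{eq:C}--\eqref{eq:F}, whichever operand
contains $v$.  Each has at most $2|L|+3$ intervals and multipliers of
degree at most $|L|$, so it is a batch of weight $5|L|$.  Its maps can
be prepared in time $O(r^2|L|)$.  After the last join we read out each
array by a batch of weight $|S|+1$.

The partitions depend only on $\delta$ and $\kappa$, so we can compute
them in advance.  For this we must locate $O(|L|)$ sorted keys in a
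sorted array of length $O(|S|)$.  Exponential search from each key to
the next does so in time $O(|L|\log(2|S|/|L|))$, by concavity of the
logarithm.

Within the chain of $S$ it suffices to keep the vector entries up to
index $r_S:=\min\{r,|S|\}$.  We apply Lemma~\ref{lem:batch} to each
array, with $r_S$ in place of $r$ and with $N=\Theta(|S|)$.  The chain
takes time
\begin{equation}\label{eq:chain}
  O\Bigl(r_S^2|S|+\sum_{j}|L_j|\Bigl(
     r_S^2\log\frac{|S|}{\max\{|L_j|,r_S\}}+\log\frac{|S|}{|L_j|}
  \Bigr)\Bigr).
\end{equation}

Distribute the first term evenly over the nodes of $S$ and the $j$-th
summand evenly over the nodes of $L_j$.  Now fix a node and consider
the top pieces containing it.  The last logarithm in \eqref{eq:chain}
telescopes to at most $\log n$.  For pieces of size at most $r$ the
first logarithm vanishes, and the values $r_S^2=|S|^2$ sum to
$O(r^2)$.  There are at most $\log(2n/r)$ larger pieces, and over
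these the first logarithm telescopes to at most $\log(n/r)$.  Each
node is therefore charged $O(r^2\log(2n/r)+\log n)$, which is
$O(r^2\log(2n/r))$.

It remains to recover a solution.  The algorithm rearranges the
recurrences using only the semiring laws and $P\oplus P=P$, so it does
not change the set of terms of any entry.  We record all scalar
operations and search backwards from the optimum, following both
arguments of each sum and one optimal argument of each minimum.  The
setup costs we reach are those of one optimal term.  By
Lemma~\ref{lem:sound}, they name the nodes and edges of an optimal
subforest.

\begin{theorem}\label{thm:alg}
  The indirect covering subforest problem, and in particular multiple
  maximum coverage location on a tree, can be solved in time
  $O(r^2n\log(2n/r))$.\qed
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section all facilities are nodes and have no setup cost.

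For fixed $r$ the question is easily settled.  Spoerhase \cite{Spo}
proved that maximum coverage location with one facility on a tree
needs time $\Omega(n\log n)$ on a real-number RAM with assignments,
memory access, flow control and the operations $+,-,\times,/$.  Take
such an instance and attach $r-1$ leaves by edges longer than every
radius.  Give each new leaf radius zero and a penalty exceeding the
sum of the old penalties.  An optimal solution with $r$ facilities
occupies all new leaves and solves the old instance with the remaining
facility.

\begin{corollary}
  For every fixed $r$, multiple maximum coverage location on trees and
  indirect covering subforest have complexity $\Theta(n\log n)$ on
  this RAM.\qed
\end{corollary}

We turn to the dependence on $r$.  Fix a tree, its edge lengths and
radii, and the number $r$.  A \emph{$(\min,+)$-circuit} is an acyclic
network of gates.  A source gate holds an affine function of the
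penalties, with integer coefficients and any real constant term.
Every other gate computes the minimum or the sum of two earlier gates.
The circuit \emph{solves} the instance if its output is the optimal
cost for all non-negative penalties.

This is the usual model of pure dynamic programming \cite{Juk}, except
that our sources are more powerful.  The algorithm of
Section~\ref{sec:alg} yields such a circuit with $O(r^2n\log(2n/r))$
gates, because neither its control flow nor the positions of infinite
entries depend on the penalties.

The hard instance consists of about $n/r$ modules, of which a solution
selects one.  In that module, five arms share almost all facilities,
and finding the best way to share them takes about $r^2$ operations.
One further facility has about $r$ possible positions and influences
all arms.  We arrange this influence so that the work for one position
is of little use for the others.

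\subsection{The Construction}

Let $r\ge9$ and $R:=r-8$, and let $L$ be the power of two with
$R<L\le2R$.  The indices $b,j,t$ range over $\{0,\dots,L-1\}$.  Let
$\theta(j)$ be obtained by reversing the $\log L$ binary digits of
$j$.  We need a well-known property of the van der Corput points
$(j,\theta(j))$.

\begin{lemma}\label{lem:vdc}
  If $B,B'\subseteq\{0,\dots,L-1\}$ are intervals with
  $|B|\,|B'|\ge16L$, then $\theta(j)\in B'$ for some $j\in B$.
\end{lemma}
\begin{proof}
  Every interval of integers contains a dyadic interval of at least a
  quarter of its size.  So $B$ and $B'$ contain dyadic intervals of
  sizes $2^m$ and $2^{m'}$ with $m+m'\ge\log L$.  Membership of $j$ in
  the first leaves the lowest $m$ digits of $j$ free.  Membership of
  $\theta(j)$ in the second prescribes only the lowest
  $\log L-m'\le m$ digits of $j$.
\end{proof}

We first describe a tree that carries \emph{sites}, \emph{hard}
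customers and \emph{soft} customers.  Each site has a \emph{range},
and it covers a customer if their distance is at most the range plus
the radius.  Later we turn this into an ordinary instance.

A \emph{module} has a hub $o$ and five \emph{arms}.  Arm
$i\in\{1,\dots,5\}$ is a path of length $2L$ from $o$ to a node
$o_i$.  We add the following objects, giving all sites range zero.
\begin{itemize}
\item A hard customer of radius $L-1$ is placed at $o$.  For each $b$,
  a site $s_{0,b}$ is attached to $o$ by an edge of length $b$.
\item For each arm $i$ and each $t$, a site $s_{i,t}$ is attached to
  $o_i$ by an edge of length $t$.
\item For each arm $i$ and each $j$, a hard customer $f_{i,j}$ of
  radius $L+j$ is attached to $o_i$ by an edge of length $L$.  If
  $j<L-1$, there is a \emph{private} site at the same place.
\item For each arm $i$ and each $j$, a soft customer $u_{i,j}$ of
  radius $L+(\theta(j)+j)/2$ is placed on the arm at distance
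  $L+(\theta(j)-j)/2$ from $o$.
\end{itemize}
The radius of $u_{i,j}$ exceeds its distance to $o$ by $j$ and its
distance to $o_i$ by $\theta(j)$.  Hence the coverage within a module
is exactly as follows.
\begin{center}
  \begin{tabular}{ll}
    customer & covering sites\\\hline
    at $o$ & all $s_{0,b}$\\
    $f_{i,j}$ & $s_{i,t}$ with $t\le j$, and its private site if $j<L-1$\\
    $u_{i,j}$ & $s_{0,b}$ with $b\le j$, and $s_{i,t}$ with $t\le\theta(j)$
  \end{tabular}
\end{center}

Take $N$ modules with hubs $o^1,\dots,o^N$ and connect them by a path
$v_0,o^1,v_1,\dots,o^N,v_N$ with edges of length $4L$.  Each $v_k$
carries a hard customer of radius zero.  For $k=1,\dots,N$, place a
site $\lambda_k$ of range $d(v_0,v_{k-1})$ at $v_0$ and a site $\mu_k$
of range $d(v_N,v_k)$ at $v_N$.

A module lies within distance $3L$ of its hub, and all radii are below
$2L$.  So the sites of a module cover nothing outside it.  The site
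$\lambda_k$ covers precisely $v_0,\dots,v_{k-1}$ and the customers of
modules $1,\dots,k-1$.  The site $\mu_k$ covers precisely
$v_k,\dots,v_N$ and the customers of modules $k+1,\dots,N$.

An \emph{exact cover} is a set of sites that covers every hard
customer exactly once.  Because of $v_0,\dots,v_N$, it contains
$\lambda_k$ and $\mu_k$ for one common $k$, and no other site of these
two kinds.  Since every site covers a hard customer, its remaining
sites lie in module $k$.  They consist of one site $s_{0,b}$ and, for
each arm $i$, one site $s_{i,t_i}$ together with the private sites of
the $t_i$ customers $f_{i,j}$ with $j<t_i$.  Thus the exact covers
with $r$ sites correspond to the \emph{configurations}
\[
  \omega=(k,b,t_1,\dots,t_5)\qquad\text{with }t_1+\dots+t_5=R.
\]
There are $NL\binom{R+4}4=\Omega(NL^5)$ configurations.  The customers
left uncovered by $\omega$ are the $u_{i,j}$ of module $k$ with
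\begin{equation}\label{eq:uncovered}
  j<b\quad\text{and}\quad\theta(j)<t_i.
\end{equation}

Introduce a real variable $a_z$ for each site $z=s_{i,t}$,
$0\le i\le5$, of each module, and a variable $w_u\ge0$ for each soft
customer $u$.  \emph{Block $i$} consists of the variables of the sites
$s_{i,t}$ of all modules.  Let $\chi(\omega)$ be the $0$-$1$ vector
that marks the six sites $s_{0,b},s_{1,t_1},\dots,s_{5,t_5}$ of
$\omega$ and the soft customers that $\omega$ leaves uncovered.  It is
a unit vector in each block, and these six unit vectors determine
$\omega$.  Define
\[
  \Phi(a,w):=\min_\omega\ \chi(\omega)\cdot(a,w).
\]

\begin{lemma}\label{lem:reduction}
  There is a tree with $O(NL)$ nodes and uniform radii that has the
  following property.  If a circuit with $m$ gates solves maximum
  coverage location with $r$ facilities on it, then a circuit with at
  most $m+2$ gates, whose sources are integer linear forms in $(a,w)$,
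  computes $\Phi(a,w)$ for all real $a$ and all $w\ge0$.
\end{lemma}
\begin{proof}
  Let $D>0$ exceed all ranges.  At the place of each site $z$ attach a
  new leaf $z'$ of radius zero, by an edge whose length is $D$ minus
  the range of $z$.  Move each customer to a leaf of its own at
  distance zero and increase its radius by $D$.  Then $z'$ covers the
  same hard and soft customers as $z$ did, and $z'$ is covered only by
  itself.

  Let $\eta(z)\ge1$ be the number of hard customers covered by $z$,
  and put $a_z:=0$ for sites without a variable.  For a large constant
  $M$, give penalty $M-\eta(z)-a_z$ to $z'$, penalty $M$ to each hard
  customer, penalty $w_u$ to each soft customer $u$, and penalty zero
  to all other nodes.  Put $\Pi:=\sum_z\pi(z')$ and assume that
  $\sum|a_z|+\sum w_u<\frac12$.

  If $Z$ consists of $r$ leaves $z'$ and covers all hard customers,
  its cost is
  \[
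    \Pi-rM+\sum_{z'\in Z}(\eta(z)+a_z)+\sum_{u\text{ uncovered}}w_u.
  \]
  Any other set of at most $r$ nodes costs at least $\Pi-(r-1)M$ and
  is not optimal for large $M$.  The integer $\sum_{z'\in Z}\eta(z)$
  is at least the number $\eta_0$ of hard customers, with equality
  precisely for exact covers.  Hence the optimum is
  $\Pi-rM+\eta_0+\Phi(a,w)$.

  To make the radii uniform, let $\rho^*$ be the largest one.  Move
  the penalty of each node $u$ to a new leaf at distance
  $\rho^*-\rho(u)$ from $u$, and set all radii to $\rho^*$.  A new
  leaf is never a better location than its neighbor, so the optimum is
  unchanged.

  Substitute these penalties into the given circuit.  With one more
  source and one more addition, it computes $\Phi$ for all $(a,w)$
  near the origin with $w\ge0$.  If the two inputs of a minimum gate
  differ at the origin, replace the gate by the smaller input.  This
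  does not affect the output near the origin.  Now delete the constant
  terms of all sources.  By induction, the function of each gate
  changes only by subtracting its value at the origin.  As
  $\Phi(0,0)=0$, the circuit still computes $\Phi$ near the origin.
  Both functions are positively homogeneous, so they agree whenever
  $w\ge0$.
\end{proof}

\subsection{Counting the Gates}

Fix a circuit for $\Phi$ as in Lemma~\ref{lem:reduction}, and discard
all gates from which the output cannot be reached.  Assign to each
gate $g$ a finite set $X_g$ of integer vectors.  A source receives its
coefficient vector, a minimum gate the union of the sets of its
inputs, and a sum gate their Minkowski sum.  Then $g$ computes
$\min_{x\in X_g}x\cdot(a,w)$.  Let $X$ be the set of the output gate.

\begin{lemma}\label{lem:labels}
  For every $x\in X$ there is a configuration $\omega$ such that $x$
  agrees with $\chi(\omega)$ on all six blocks and $x\ge\chi(\omega)$.
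  Moreover, $\chi(\omega)\in X$ for every configuration $\omega$.
\end{lemma}
\begin{proof}
  We have $x\cdot(a,0)\ge\Phi(a,0)$ for all real $a$.  By separation,
  the $a$-part of $x$ lies in the convex hull of the $a$-parts of the
  vectors $\chi(\omega)$.  These are $0$-$1$ vectors and $x$ is
  integral, so $x$ agrees with some $\chi(\omega)$ on the blocks.

  For any configuration $\omega$, let $a^\omega$ be zero on its six
  sites and very large elsewhere.  Evaluating at $a^\omega$, with $w$
  ranging over the unit vectors, shows that $x\ge\chi(\omega)$ for the
  configuration just found.  For the second claim, evaluate at
  $a^\omega$ and $w=(1,\dots,1)$.  A minimizing $x\in X$ must agree
  with $\chi(\omega)$ on the blocks.  It satisfies $x\ge\chi(\omega)$
  and has the same sum of $w$-coordinates, so it equals
  $\chi(\omega)$.
\end{proof}

For a gate $g$ let $K_g:=\{\,y\mid y+X_g\subseteq X\,\}$.  This set is
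non-empty because $g$ has a path to the output.  A configuration
$\omega$ \emph{passes through} $g$ if $\chi(\omega)\in X_g+K_g$.  Let
$I(g)\subseteq\{0,\dots,5\}$ be the set of blocks on which the vectors
of $X_g$ do not all agree, and let $J(g):=I(g)\setminus\{0\}$.

\begin{lemma}\label{lem:blocks}
  All vectors of $K_g$ agree on each block in $I(g)$.  Furthermore,
  $|J(g)|\ne1$.
\end{lemma}
\begin{proof}
  Let $x,x'\in X_g$ differ on block $i$ and let $y\in K_g$.  On this
  block, $x+y$ and $x'+y$ are distinct unit vectors.  Their difference
  $x-x'$ determines both of them, and hence determines $y$ on the
  block.

  If $J(g)=\{i\}$, the configurations belonging to $x+y$ and $x'+y$
  agree on four arms.  So they have the same module and, as
  $t_1+\dots+t_5=R$, the same $t_i$.  This contradicts the choice of
  $x$ and $x'$.
\end{proof}

The following lemma is the core of the argument.

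\begin{lemma}\label{lem:few}
  Let $h$ be a gate with $|J(h)|=2$, and let $i_0$ be an arm outside
  $J(h)$.  For each value $\tau$, only $O(L^2)$ configurations with
  $t_{i_0}=\tau$ pass through $h$.
\end{lemma}
\begin{proof}
  Let $\omega,\omega'$ be two such configurations.  Write
  $\chi(\omega)=x+y$ and $\chi(\omega')=x'+y'$ with $x,x'\in X_h$ and
  $y,y'\in K_h$.  The \emph{hybrids} $x'+y$ and $x+y'$ lie in $X$.  By
  Lemma~\ref{lem:blocks}, their blocks arise from those of
  $\chi(\omega)$ and $\chi(\omega')$ by exchanging the blocks in
  $I(h)$.  By Lemma~\ref{lem:labels}, the results are again the blocks
  of configurations.  Hence $\omega$ and $\omega'$ use the same module
  and have the same sum $\sum_{i\in J(h)}t_i$.

  The four arms other than $i_0$ thus form two pairs, namely $J(h)$
  and the remaining two, and each pair has a fixed sum.  The exchange
  separates one of the pairs from block $0$: this is $J(h)$ if
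  $0\notin I(h)$, and the other pair if $0\in I(h)$.  Renumber the
  arms so that the separated pair is $\{1,2\}$.  The other pair has at
  most $L$ possible values, so it suffices to show that $(b,t_1)$ has
  $O(L)$ possible values.

  We claim that any two of our configurations satisfy
  \begin{equation}\label{eq:area}
    |b-b'|\cdot|t_1-t_1'|<16L.
  \end{equation}
  Suppose not, and let $b<b'$.  Since $t_1+t_2=t_1'+t_2'$, some
  $i\in\{1,2\}$ has $t_i-t_i'=|t_1-t_1'|$.  Lemma~\ref{lem:vdc} gives
  an index $j$ with $b\le j<b'$ and $t_i'\le\theta(j)<t_i$.  By
  \eqref{eq:uncovered}, both $\omega$ and $\omega'$ cover the customer
  $u_{i,j}$ of their module.  So $\chi(\omega)+\chi(\omega')$ is zero
  in its coordinate.  This vector is also the sum of the two hybrids.
  One hybrid combines $b'$ with $t_i$, so by \eqref{eq:uncovered} and
  Lemma~\ref{lem:labels} it is at least $1$ in that coordinate.  The
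  other hybrid is non-negative.  This contradiction proves
  \eqref{eq:area}.

  Now choose two of the configurations with the smallest and the
  largest value of $b$, and let $\Delta<L$ be the difference of these
  values.  If $\Delta=0$, there are at most $L$ pairs $(b,t_1)$.
  Otherwise every configuration differs in $b$ by at least $\Delta/2$
  from one of the chosen two.  By \eqref{eq:area}, it differs from
  that one in $t_1$ by less than $32L/\Delta$.  This leaves at most
  $2(\Delta+1)(64L/\Delta+1)=O(L)$ pairs.
\end{proof}

We charge each configuration $\omega$ to a gate by walking backwards
from the output.  At the current gate $g$ we keep a representation
$\chi(\omega)=x+y$ with $x\in X_g$ and $y\in K_g$.  By
Lemma~\ref{lem:labels} we can start with $y=0$.  At a minimum gate we
choose an input $h$ with $x\in X_h$ and call it \emph{used}; the
representation remains valid at $h$.  At a sum gate both inputs
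$h_1,h_2$ are used.  Writing $x=x_1+x_2$ with $x_i\in X_{h_i}$ gives
the representations $x_1+(x_2+y)$ and $x_2+(x_1+y)$ for them.  So
$\omega$ passes through every used input.

We move to a used input $h$ with $|J(h)|\ge3$ as long as there is one.
The output has $|J|=5$, since $R\ge1$, and sources have $J=\emptyset$.
The walk therefore stops at an inner gate $g$ with $|J(g)|\ge3$.  By
Lemma~\ref{lem:blocks}, its used inputs have $|J|\in\{0,2\}$.  We
charge $\omega$ to $g$.

Suppose that $g$ is a sum gate.  As $J(g)\subseteq J(h_1)\cup J(h_2)$,
both $J(h_1)$ and $J(h_2)$ have two elements.  They are disjoint,
because $y+X_{h_2}\subseteq K_{h_1}$ and the vectors of $K_{h_1}$
agree on the blocks in $J(h_1)$.  The exchange argument at the start
of the proof of Lemma~\ref{lem:few} applies to any two configurations
that pass through the same gate with $|J|=2$.  So all configurations
charged to $g$ have the same sum over $J(h_1)$ and the same sum over
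$J(h_2)$.  They therefore agree on the fifth arm, and
Lemma~\ref{lem:few} bounds their number by $O(L^2)$.

Suppose that $g$ is a minimum gate, and consider the configurations
charged to $g$ that use a given input $h$.  They all lie in $X_h+K_g$,
and both sets are constant on each block in $J(g)\setminus J(h)$.  If
$|J(h)|=2$, this fixes an arm outside $J(h)$, and Lemma~\ref{lem:few}
gives the bound $O(L^2)$.  If $J(h)=\emptyset$, it fixes the module
and at least three arms.  Then there are at most $L$ choices for the
other arms and $L$ choices for $b$.

Thus every gate is charged $O(L^2)$ times.  As there are
$\Omega(NL^5)$ configurations, the circuit has $\Omega(NL^3)$ gates.
We have $L=\Theta(r)$.  If $r/n$ is at most a sufficiently small
constant, we can choose $N\ge1$ with $NL=\Theta(n)$ such that the tree
of Lemma~\ref{lem:reduction} has at most $n$ nodes.  Leaves of penalty
zero bring the number to exactly $n$.

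\begin{theorem}\label{thm:lower}
  There is a constant $\gamma>0$ such that, for all $n$ and $r$ with
  $9\le r\le\gamma n$, there is a tree with $n$ nodes and uniform
  radii on which every $(\min,+)$-circuit solving maximum coverage
  location with $r$ facilities has $\Omega(r^2n)$ gates.\qed
\end{theorem}

\section{Implications for Related Problems}\label{sec:impl}

In \emph{absolute} multiple maximum coverage location, the $r$
facilities may be arbitrary points on the edges.  As for one facility
\cite{KLTW}, linearly many candidates suffice.  For each customer $u$,
let $\hat u$ be the point at distance $\min\{\rho(u),\delta(u)\}$ from
$u$ on its path to the root.  If a point $y$ covers a non-empty set
$U$ of customers, then all $\hat u$ with $u\in U$ lie on the path from
$y$ to the root.  The one closest to $y$ covers all of $U$, since the
points covering a customer form a connected set.  We can find the
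points $\hat u$ by binary search on the stack of a depth-first
traversal, sort them along the edges, and insert them as nodes of
penalty zero.  This takes time $O(n\log n)$.

In the \emph{$(r,X)$-medianoid problem} \cite{Hak}, a competitor
occupies a set $X$ of points, which we assume to be nodes after
subdividing edges.  We seek $r$ points that maximize the weight of the
customers strictly closer to them than to $X$.  The reduction in
\cite{Spo} takes the weights as penalties and sets
$\rho(u):=d(u,X)-\varepsilon$.  We treat $\varepsilon>0$ as a symbolic
infinitesimal, which is possible because the algorithm only adds,
subtracts and compares lengths and radii.  Customers with $d(u,X)=0$
cannot be won and receive radius and penalty zero.

\begin{corollary}
  On a tree with $n$ nodes, absolute multiple maximum coverage
  location and the discrete and absolute $(r,X)$-medianoid problems
  with $X\subseteq V$ can be solved in time $O(r^2n\log(2n/r))$.\qed
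\end{corollary}

Finally, a customer may have several radii, with a separate
non-negative penalty for each radius that is exceeded.  This models a
cost that grows stepwise with distance.  We represent each step by a
leaf at distance zero with infinite setup cost.

\begin{corollary}
  With stepwise penalties having $m$ steps in total, the indirect
  covering subforest problem can be solved in time
  $O(r^2(n+m)\log(2(n+m)/r))$.\qed
\end{corollary}

\section{Concluding Remarks}

Indirect covering on a tree takes time $\Theta(n\log n)$ on a
real-number RAM for any fixed number of facilities.  For
$9\le r\le\gamma n$, the worst-case size of a pure dynamic program
lies between $\Omega(r^2n)$ and $O(r^2n\log(2n/r))$.  We do not know
whether the remaining logarithmic factor is needed.

Theorem~\ref{thm:lower} leaves two ways to a running time near $rn$.
An algorithm might leave the circuit model, for example by letting
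comparisons between penalties decide which subproblems it evaluates.
Or it might be restricted to unit penalties, about which the theorem
says nothing.  Both possibilities remain open.

\begin{thebibliography}{99}

\bibitem{BB} R.~Benkoczi and B.~Bhattacharya.  A new template for
  solving $p$-median problems for trees in sub-quadratic time.  In
  \emph{Proc.\ ESA 2005}, pages 271--282.

\bibitem{BT} M.~R. Brown and R.~E. Tarjan.  A fast merging algorithm.
  \emph{J.~ACM}, 26:211--226, 1979.

\bibitem{GKMW} P.~Gawrychowski, N.~Krasnopolsky, S.~Mozes, and
  O.~Weimann.  Dispersion on trees.  In \emph{Proc.\ ESA 2017}.
  arXiv:1706.09185.

\bibitem{Hak} S.~L. Hakimi.  On locating new facilities in a
  competitive environment.  \emph{European J.\ Oper.\ Res.},
  12:29--35, 1983.

\bibitem{HT} R.~Hassin and A.~Tamir.  Improved complexity bounds for
  location problems on the real line.  \emph{Oper.\ Res.\ Lett.},
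  10:395--402, 1991.

\bibitem{JS} M.~Jerrum and M.~Snir.  Some exact complexity results for
  straight-line computations over semirings.  \emph{J.~ACM},
  29:874--897, 1982.

\bibitem{Juk} S.~Jukna.  Lower bounds for tropical circuits and
  dynamic programs.  \emph{Theory Comput.\ Syst.}, 57:160--194, 2015.

\bibitem{KLTW} T.~U. Kim, T.~J. Lowe, A.~Tamir, and J.~E. Ward.  On
  the location of a tree-shaped facility.  \emph{Networks},
  28:167--175, 1996.

\bibitem{MZH} N.~Megiddo, E.~Zemel, and S.~L. Hakimi.  The maximum
  coverage location problem.  \emph{SIAM J.\ Algebraic Discrete
    Methods}, 4:253--261, 1983.

\bibitem{SF} R.~Shah and M.~Farach-Colton.  Undiscretized dynamic
  programming: faster algorithms for facility location and related
  problems on trees.  In \emph{Proc.\ SODA 2002}, pages 108--115.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan.  A data structure for
  dynamic trees.  \emph{J.\ Comput.\ System Sci.}, 26:362--391, 1983.

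\bibitem{Spo} J.~Spoerhase.  An optimal algorithm for the indirect
  covering subtree problem.  arXiv:1002.0580, 2010.

\bibitem{SW} J.~Spoerhase and H.-C. Wirth.  An
  $O(n(\log n)^2/\log\log n)$ algorithm for the single maximum
  coverage location or the $(1,X_p)$-medianoid problem on trees.
  \emph{Inform.\ Process.\ Lett.}, 109:391--394, 2009.

\bibitem{Tam} A.~Tamir.  An $O(pn^2)$ algorithm for the $p$-median and
  related problems on tree graphs.  \emph{Oper.\ Res.\ Lett.},
  19:59--64, 1996.

\bibitem{TL} A.~Tamir and T.~J. Lowe.  The generalized $P$-forest
  problem on a tree network.  \emph{Networks}, 22:217--230, 1992.

\end{thebibliography}

\end{document}
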